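# Well-Posed Extrapolation in Fréchet Regression Forces Hilbertian Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression predicts a response in a metric space by minimizing an affine combination of squared distances, in which some weights turn negative under extrapolation. Its theory assumes that this problem has a unique solution, and the known guarantees are sufficient conditions for particular spaces. We determine which geometries satisfy the assumption for all data. A complete metric space does so if and only if it is isometric to a closed convex subset of a Hilbert space. For Riemannian manifolds, an arbitrarily small allowance of negative weight already forces the manifold to be a Euclidean space. Bounded curved regions can tolerate some negative weight, and we characterize the exact amount by an approximate parallelogram law. We then prove that any positive amount is a strong constraint: a ball in which geodesics extend embeds into Hilbert space, with a distortion that depends on this amount alone and not on the dimension. On positive definite matrices, the Log-Euclidean and Log-Cholesky geometries tolerate arbitrary weights, while the Bures–Wasserstein, Affine-Invariant and Stein geometries tolerate no negative weight in the worst case.

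## 1 Introduction

Covariance matrices, diffusion tensors, networks and probability distributions are often the responses in a regression problem. Each of these types of object carries several competing metrics, and the analyst has to choose one. Given a metric space $(\Omega,d)$ and a sample $(X_k,y_k)_{k=1}^n$ with Euclidean covariates, the global Fréchet regression of Petersen and Müller [2] predicts at a query $x$ by solving

$$
\min_{\omega\in\Omega}F_\lambda(\omega),\qquad F_\lambda(\omega):=\sum_k\lambda_k\,d^2(\omega,y_k),\tag{1}
$$

where $\lambda_k=\frac1n\big(1+(X_k-\bar X)^\top\hat\Sigma^{-1}(x-\bar X)\big)$. The weights sum to one, and some are negative when $x$ is far from $\bar X$. Let $\mu_+$ be the total positive weight and $\mu_-$ the total absolute negative weight. The ratio

$$
q(\lambda):=\mu_-/\mu_+\in[0,1)
$$

measures the amount of extrapolation.

Nguyen and Uribe [1] asked when (1) is well posed. For symmetric positive definite (SPD) matrices with the Bures–Wasserstein (BW) metric, they showed that a minimizer can fail to exist. They proved existence under a spectral dominance condition on the data, and uniqueness when the data lie in a small ball. They also compared the signed problem across the standard SPD geometries. The flat ones have closed-form solutions, the Affine-Invariant geometry always has a minimizer, and several cases are left undecided. Their comparison suggests a question about the choice of metric itself:

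*In which geometries is the signed problem well posed whatever the responses are, and how much extrapolation can a geometry tolerate without being flat?*

**Our contributions.** Let $q_*(\Omega)\in[0,1]$ be the largest number such that (1) is well posed for all data with $q(\lambda)<q_*(\Omega)$.

1. **Unrestricted extrapolation characterizes Hilbert geometry.** A complete metric space has $q_*=1$ if and only if it is isometric to a closed convex subset of a Hilbert space (Theorem 3.3). No geodesics, curvature bounds or compactness are assumed. The proof rests on an exact description of $q_*$ by an approximate parallelogram law (Theorem 3.2).

2. **Any extrapolation forces flatness on manifolds and cones.** If a connected Riemannian manifold, complete or not, has unique minimizers for all data with $q(\lambda)$ below some positive number, then it is a Euclidean space. A metric cone has $q_*\in\{0,1\}$ (Theorem 3.4).

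3. **Any extrapolation forces a Hilbert embedding on bounded regions.** In a geodesic space with $q_*>0$, a ball in which geodesics extend is bi-Lipschitz equivalent to a subset of a Hilbert space. The distortion depends only on $q_*$, and it is $1+O(1-q_*)$ as $q_*\to1$ (Theorem 4.1). This is a nonlinear counterpart of Kwapień's theorem.

The hypotheses on (1) in these results are purely qualitative. Convexity, quadratic growth and the inner product are all deduced from well-posedness.

## 2 Related Work

**Uniqueness in Fréchet regression.** Existence, uniqueness and separation of the minimizer form Assumption (P0) of [2], and uniqueness is still assumed in recent work on inference [4]. In [2], the assumption is verified for univariate distributions and for correlation matrices, which are convex subsets of Hilbert spaces. Theorem 3.3 shows that it can be verified for all data only in such spaces. On manifolds, there are local sufficient conditions for uniqueness [1, 5] and for interior minimizers [3].

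**Signed Wasserstein barycenters.** Tornabene, Veneroni and Savaré [6] prove existence in general and uniqueness when only one weight is positive, and they give an example of non-uniqueness. Jacobs and Zhou [7] give dual criteria for uniqueness. Gallouët, Natale and Todeschi [8] show that uniqueness can fail for absolutely continuous inputs. These papers fix the geometry and study the data, whereas we classify the geometries.

**Barycenters and convexity of metric spaces.** Sturm [9] characterizes Hadamard spaces by a variance inequality with constant one for positive weights. Variance inequalities are derived from extendable geodesics in [10], and quadruple inequalities are studied in [11]. Our pinching condition is a variant of simultaneous 2-uniform convexity and smoothness [12] in which the midpoints need not lie on geodesics. A Banach space with both properties is isomorphic to a Hilbert space [13, 14]. Theorem 4.1 reaches the corresponding conclusion without a linear structure.

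**Sources of the techniques.** For subsets of a Hilbert space, Theorem 3.3 is essentially the classical convexity of Chebyshev sets with well-posed projections, due to Bunt, Motzkin, Efimov–Stechkin and Vlasov (see [15]). Our use of Ekeland's principle follows that literature. The idea that uniqueness of minimizers yields a minimax identity is due to Ricceri [16]. Embedding a metric space by its affine functions, as in Theorem 3.4(c), follows Hitzelberger and Lytchak [17].

## 3 Existence and uniqueness of conditional barycenters in a metric space

### 3.1 The extrapolation threshold

Unless stated otherwise, $\Omega$ is a complete metric space that contains both the responses and the predictions. A *data set* is a finite or countable family $(\lambda_k,y_k)$ with bounded responses, $\sum_k|\lambda_k|<\infty$ and $\sum_k\lambda_k=1$. It is *well posed* if every minimizing sequence of $F_\lambda$ converges. This is equivalent to having a unique, well-separated minimizer, as in (P0). If $\Omega$ is *proper*, meaning that closed balls are compact, a minimizer always exists and well-posedness is the same as uniqueness. We set

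$$
q_*(\Omega):=\max\{\theta\in[0,1]:\ \text{every data set with }q(\lambda)<\theta\text{ is well posed}\}.
$$

Every data set comes from a regression problem. Finite non-uniform weights arise from the scalar covariates $X_k=n\lambda_k-1$ and the query $x=\frac1n\sum_kX_k^2$. At the population level, take a binary covariate, let the responses in groups $1$ and $0$ follow the normalized positive and negative weights, and query at $x=1+\mu_-$.

Nonpositive curvature gives uniqueness for positive weights, but it does not do so for signed weights.

**Example 3.1.** Equip $\mathbb S^2_{++}$ with the Affine-Invariant metric. Give weight $\mu_+$ to $I$, and weight $-\mu_-/2$ to each of $\mathrm{diag}(e^s,e^{-s})$ and its inverse, where $s>0$. The matrices of determinant one form a totally geodesic plane of curvature $-1/2$, in which the last two points are at distance $\sqrt2\,s$ from $I$. Along the unit-speed geodesic of this plane that passes through $I$ perpendicular to the data, the second derivative of $F_\lambda$ at $I$ is $2(\mu_+-\mu_-s\coth s)$. Thus $I$ is not a minimizer when $q(\lambda)>\tanh(s)/s$. The objective is invariant under $S\mapsto S^{-1}$, whose only fixed point is $I$, so there are then at least two minimizers.

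To describe $q_*$ in general, we use the *defect* of a point $m$ relative to a pair $a,b$:

$$
\Delta_m(y):=\tfrac12d^2(a,y)+\tfrac12d^2(b,y)-d^2(m,y),\qquad y\in\Omega.\tag{2}
$$

In a Hilbert space, the parallelogram law says that the midpoint has constant defect. We call a function $f:\Omega\to\mathbb R$ *$\theta$-pinched* if $f\ge0$ and $f(y)\ge\theta f(z)$ for all $y,z$. We call $m$ a *$\theta$-pinched midpoint* of $a,b$ if $\Delta_m$ is $\theta$-pinched.

**Theorem 3.2 (Pinched Midpoints).** *For $\theta\in(0,1]$, the following are equivalent.*

1. *$q_*(\Omega)\ge\theta$.*
2. *Every pair of points has a $\theta$-pinched midpoint.*

*If $\Omega$ is proper, these are also equivalent to uniqueness of the minimizer for every finite data set with $q(\lambda)<\theta$.*

*When they hold and $q(\lambda)<\theta$, the minimizer $\omega_*$ is the only local minimizer, and*

$$
F_\lambda(\omega)-F_\lambda(\omega_*)\ge(\theta\mu_+-\mu_-)\,d^2(\omega,\omega_*)\qquad\text{for all }\omega\in\Omega.\tag{3}
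$$

All proofs are in Appendix B. By (3), assuming (P0) for all data below a given ratio already implies the growth assumption (P2) of [2], with exponent two and an explicit constant.

### 3.2 Rigidity of the geometries that extrapolate

**Theorem 3.3.** *Every data set in $\Omega$ is well posed if and only if $\Omega$ is isometric to a closed convex subset of a Hilbert space. Every other proper space contains a finite data set with at least two minimizers.*

One might hope that curved spaces at least tolerate mild extrapolation. The next theorem rules this out for the two main classes of response spaces.

Throughout, a *geodesic* is a constant-speed shortest path. We say that *geodesics extend in* an open set $U$ if every nonconstant geodesic that ends in $U$ is the initial part of a strictly longer geodesic.

We call $\Omega$ a *cone* if it has a point $o$ such that, for every $y\in\Omega$ and $s\ge1$, some point $sy\in\Omega$ satisfies

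$$
d^2(x,sy)=(1-s)\,d^2(x,o)+s\,d^2(x,y)+s(s-1)\,d^2(o,y)\qquad\text{for all }x.\tag{4}
$$

This is the law of cosines of a Euclidean metric cone. Examples include the positive semidefinite matrices with the BW metric, the 2-Wasserstein space over $\mathbb R^N$, phylogenetic tree space, and their closed dilation-invariant subsets.

**Theorem 3.4 (Rigidity under arbitrarily small negative weights).** *Let $\theta\in(0,1]$.*

*(a) Let $M$ be a connected Riemannian manifold without boundary, not assumed complete. If every finite data set with $q(\lambda)<\theta$ has exactly one minimizer in $M$, then $M$ is isometric to a Euclidean space.*

*(b) A cone with $q_*\ge\theta$ is isometric to a closed convex subset of a Hilbert space.*

*(c) A geodesic space with $q_*\ge\theta$ in which geodesics extend everywhere is isometric to a Banach space, whose Banach–Mazur distance to a Hilbert space is at most $1/\theta$.*

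In (c), the Banach space need not be a Hilbert space. Any norm on $\mathbb R^N$ whose square has a continuous positive definite Hessian away from the origin has pinched midpoints.

## 4 Extrapolation on bounded regions

### 4.1 A dimension-free Hilbert embedding

A curved space can have $q_*>0$ once responses and predictions are confined to a bounded region. We show that the metric on such a region is still equivalent to a Hilbert metric. A map $f$ into a Hilbert space has *distortion* at most $D$ if, after rescaling, $d(y,z)\le\|f(y)-f(z)\|\le D\,d(y,z)$ for all $y,z$.

**Theorem 4.1 (Hilbert embedding).** *Let $\Omega$ be a complete geodesic space with $q_*(\Omega)\ge\theta>0$, and suppose that geodesics extend in the open ball $B(o,\rho)$. For every $R\ge\rho$, the closed ball $\bar B(o,R)$ embeds into a Hilbert space with distortion at most*

$$
K^{2J+5},\qquad\text{where}\quad K:=\frac2\theta-1,\quad J:=\Big\lceil\frac2\theta\log\frac{4R}{\theta\rho}\Big\rceil .
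$$

*For $R=\rho$, this bound depends only on $\theta$, and it equals $1+O(1-\theta)$ as $\theta\to1$.*

The space may be infinite-dimensional and nonsmooth. The extension hypothesis holds automatically in the interior of $\Omega$ when $\Omega$ is a closed subset of a complete Riemannian manifold that contains all geodesics between its points (Lemma B.2).

The proof finds the inner product in the space of weights. The Fréchet variance $V(\nu)=\min F_\nu$ is a concave function of the probability vector $\nu$, so its negative Hessian is a positive semidefinite form wherever it exists. We show that, in the direction that moves weight from $z$ to $y$, this form is comparable to $d^2(y,z)$. Three estimates are needed. In each, $\Omega$ is geodesic and $q_*(\Omega)\ge\theta>0$.

**Lemma 4.2 (Quadruple inequality).** *The function $g_{y,z}:=d^2(\cdot,y)-d^2(\cdot,z)$ is $2K\,d(y,z)$-Lipschitz. Consequently, if two data sets have responses $y_k,y_k'$ and the same weights, with $q(\lambda)<\theta$, then their minimizers satisfy*

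$$
d(\omega_*,\omega_*')\le\frac{K}{\theta\mu_+-\mu_-}\sum_k|\lambda_k|\,d(y_k,y_k').\tag{5}
$$

**Lemma 4.3 (Reverse variance inequality).** *Let $\nu$ be a finitely supported probability measure, and suppose that geodesics extend in a neighborhood of the minimizer $x$ of $F_\nu$. Then*

$$
F_\nu(x')-F_\nu(x)\le\big(K^2+o(1)\big)\,d^2(x,x')\qquad\text{as }x'\to x.
$$

**Lemma 4.4 (Lower bound on the slope).** *Suppose that geodesics extend in $B(x,r)$. Let $y\ne z$ lie in $\bar B(x,R)$, where $R\ge r$, and let $J$ be an integer with $(1-\theta/2)^J\le\theta r/(3R)$. Then there are points $x_j\neq x$ converging to $x$ such that*

$$
\liminf_{j\to\infty}\frac{g_{y,z}(x)-g_{y,z}(x_j)}{d(x,x_j)}\ge2K^{-2J-2}\,d(y,z).
$$

### 4.2 The threshold of a small Riemannian ball

For a unit vector $v\in T_oM$, let $\mathcal R_v=\mathcal R(\cdot,v)v$ be the Jacobi operator on the whole of $T_oM$. Zero is one of its eigenvalues. Put

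$$
w(o):=\max_{|v|=1}\big(\lambda_{\max}(\mathcal R_v)-\lambda_{\min}(\mathcal R_v)\big).
$$

If the sectional curvatures at $o$ have one sign, then $w(o)$ is their largest absolute value.

**Proposition 4.5.** *In a smooth Riemannian manifold,*

$$
q_*\big(\bar B(o,\rho)\big)=1-\tfrac13w(o)\rho^2+O(\rho^3)\qquad\text{as }\rho\to0.
$$

Positive and negative curvature therefore cost the same to leading order.

**Remark 4.6.** The order $1+O(1-\theta)$ in Theorem 4.1 is optimal. A ball of radius $\rho$ in the unit sphere has $1-q_*\sim\rho^2/3$. The four points with normal coordinates $\pm\rho e_1,\pm\rho e_2$ form a quadrilateral with diagonals $2\rho$ and squared sides $2\rho^2-\rho^4/3+O(\rho^5)$. In a Hilbert space, the squared diagonals sum to at most the sum of the squared sides. Hence every embedding of the ball has $D^2\ge1+\rho^2/6+O(\rho^3)$.

## 5 Application to geometries on the SPD cone

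Theorem 3.4(a) classifies all Riemannian metrics on $\mathbb S^N_{++}$ at once.

**Corollary 5.1.** *Fix $\theta\in(0,1]$. A Riemannian metric on $\mathbb S^N_{++}$ yields a unique positive definite prediction for every finite data set with $q(\lambda)<\theta$ if and only if it is the pullback of the Euclidean metric under a diffeomorphism $\Psi:\mathbb S^N_{++}\to\mathbb R^{N(N+1)/2}$. In that case, the prediction is $\Psi^{-1}\big(\sum_k\lambda_k\Psi(y_k)\big)$.*

Thus the only Riemannian Fréchet regressions that are always well defined are ordinary least squares in transformed coordinates. Every other Riemannian geometry needs a condition that involves the responses, such as the spectral dominance condition of [1].

For $N\ge2$, the thresholds of the following geometries compared in [1] are now determined.

| Geometry | Space | $q_*$ | Reason |
|---|---|---|---|
| Frobenius, Power-Euclidean | $\mathbb S^N_+$ | 1 | Theorem 3.3 |
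| Log-Euclidean, Log-Cholesky | $\mathbb S^N_{++}$ | 1 | Theorem 3.3 |
| Affine-Invariant | $\mathbb S^N_{++}$ | 0 | Theorem 3.4(a) |
| BW, generalized BW | $\mathbb S^N_+$ | 0 | Theorem 3.4(b) |
| Stein | $\mathbb S^N_{++}$ | 0 | Theorem 3.2 |

**The Stein metric.** Here $d^2(A,B)=\log\det\frac{A+B}2-\frac12\log\det(AB)$. Up to terms independent of $A$, the quantity $d^2(A,sI)$ tends to $\frac12\log\det A$ as $s\to0$, and to $-\frac12\log\det A$ as $s\to\infty$. The two limits of any defect $\Delta_m(sI)$ are therefore opposite. A pinched defect of two distinct points is bounded below by a positive constant (Lemma B.1), so no such defect exists.

**The BW metric.** Bounding the condition number does not help. A closed set of matrices that is invariant under positive scalars is a cone, with dilations $\Sigma\mapsto s^2\Sigma$. If it has nonempty interior, it contains points with positive sectional curvature [21], so its threshold is zero.

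Bounding the distance to a reference matrix does help. Let $\sigma_1,\sigma_2$ be the two smallest eigenvalues of $\Sigma_0\succ0$. The sectional curvatures at $\Sigma_0$ are nonnegative, with maximum $3/(\sigma_1+\sigma_2)$ [22]. Proposition 4.5 gives

$$
q_*\big(\bar B(\Sigma_0,\rho)\big)=1-\frac{\rho^2}{\sigma_1+\sigma_2}+O(\rho^3).
$$

For regression constrained to this ball, the critical total negative weight $q_*/(1-q_*)$ is asymptotic to $(\sigma_1+\sigma_2)/\rho^2$.

## 6 Conclusion

The uniqueness assumption of Fréchet regression, when required for all responses, determines the geometry. With unrestricted weights, it holds only in convex subsets of Hilbert spaces. With any positive allowance of negative weight, it forces manifolds and cones to be flat, and it forces balls with extendable geodesics to embed into Hilbert space with dimension-free distortion.

These are worst-case statements. A particular data set beyond the threshold may still be well posed, and we do not characterize such data sets. We also do not know whether Theorem 4.1 holds without the extension hypothesis, or how fast the optimal distortion grows as $\theta\to0$.

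## Appendix A. Preliminaries

We write $d_y^2:=d^2(\cdot,y)$ and $\langle\lambda,f\rangle:=\sum_k\lambda_kf(y_k)$. For every data set, $F_\lambda$ is Lipschitz on bounded sets, and $F_\lambda(\omega)=d^2(\omega,o)+O(1+d(\omega,o))$ for any fixed $o$. Hence $F_\lambda$ is bounded below and has bounded sublevel sets.

**Classical results.** We use the following four theorems.

- *Ekeland* [18]. If $\phi$ is real-valued, lower semicontinuous and bounded below on a complete metric space, then for each $\eta>0$ some point $\lambda$ satisfies $\phi(\lambda')\ge\phi(\lambda)-\eta\,\mathrm{dist}(\lambda,\lambda')$ for all $\lambda'$.
- *Schoenberg* [19]. A metric space embeds isometrically into a Hilbert space if and only if $\sum_{i,j}c_ic_jd^2(y_i,y_j)\le0$ for all finite families with $\sum_ic_i=0$.
- *Bishop* [20]. In a complete Riemannian manifold, the points joined to $p$ by at least two shortest paths are dense in the cut locus of $p$.
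- *Alexandrov* [23]. A concave function on an open convex subset of a Euclidean space has a second-order Taylor expansion at almost every point.

**Two-point problems.** For $t\in(0,1)$ and real $\alpha,\beta$, we have

$$
(1-t)\alpha^2+t\beta^2=t(1-t)(\alpha+\beta)^2+\big((1-t)\alpha-t\beta\big)^2.
$$

With the triangle inequality, this gives

$$
(1-t)\,d^2(u,w)+t\,d^2(w,v)\ge t(1-t)\,d^2(u,v).\tag{6}
$$

Equality holds exactly when $d(u,w)=t\,d(u,v)$ and $d(w,v)=(1-t)\,d(u,v)$. We then say that $w$ *lies at fraction $t$ from $u$ to $v$*. Such a point $w$ minimizes $(1-t)d_u^2+t\,d_v^2$. Rearranging (6) also gives

$$
G_{t,w,v}:=\frac{d_w^2-t\,d_v^2}{1-t}\ \ge\ -\frac{t\,d^2(w,v)}{(1-t)^2},\tag{7}
$$

with equality at $u$ exactly when $w$ lies at fraction $t$ from $u$ to $v$. The function $G_{t,w,v}$ is the objective of a data set with $q=t$ and $\theta\mu_+-\mu_-=(\theta-t)/(1-t)$.

**Extension by a prescribed length.** If geodesics extend in $B(w,r)$, then a nonconstant geodesic ending at $w$ can be extended by length $r$. Indeed, completeness and Zorn's lemma give a maximal extension among those of additional length at most $r$. If its additional length were smaller than $r$, it would end in $B(w,r)$ and could be extended further.

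## Appendix B. Proofs for the main theorems and propositions

### B.1 Pinched midpoints

**Lemma B.1.** *Suppose that every pair has a $\theta$-pinched midpoint. Let $a,b\in\Omega$ and $\ell=d(a,b)$. For each $t=2^{-j}$ with $j\ge1$, there is a point $m_t$ for which*

$$
\Delta^t:=(1-t)d_a^2+t\,d_b^2-d_{m_t}^2
$$

*is $\theta$-pinched. For any such point,*

$$
\theta\,t(1-t)\ell^2\le\inf\Delta^t\le t(1-t)\ell^2\le\sup\Delta^t\le\theta^{-1}t(1-t)\ell^2.\tag{8}
$$

*Moreover, every data set with $c:=\theta\mu_+-\mu_->0$ satisfies*

$$
F_\lambda(m_t)\le(1-t)F_\lambda(a)+tF_\lambda(b)-c\,t(1-t)\ell^2.\tag{9}
$$

*Proof.* The $\theta$-pinched functions form a convex cone. Let $m_{t/2}$ be a pinched midpoint of $a$ and $m_t$, with defect $\Delta'$. Then $\Delta^{t/2}=\frac12\Delta^t+\Delta'$ is pinched, which proves the first claim by induction.

Direct substitution gives

$$
\tfrac{1-t}2\Delta^t(a)+\tfrac t2\Delta^t(b)+\tfrac12\Delta^t(m_t)=t(1-t)\ell^2.\tag{10}
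$$

This identity holds for any point $m_t$, pinched or not. It yields the two middle inequalities of (8), and pinching yields the outer two. Finally,

$$
\langle\lambda,\Delta^t\rangle\ge\mu_+\inf\Delta^t-\mu_-\sup\Delta^t\ge c\sup\Delta^t\ge c\,t(1-t)\ell^2,
$$

which is (9). ∎

**Proof of Theorem 3.2.** Assume first that pinched midpoints exist, and let $q(\lambda)<\theta$, so that $c>0$. By (9) with $t=\frac12$,

$$
\tfrac c4d^2(a,b)\le\tfrac12F_\lambda(a)+\tfrac12F_\lambda(b)-\inf F_\lambda .
$$

Every minimizing sequence is therefore Cauchy, and the data set is well posed.

To obtain (3), take $a=\omega_*$ in (9), use $F_\lambda(m_t)\ge F_\lambda(\omega_*)$, divide by $t$ and let $t\to0$. If instead $a\ne b=\omega_*$, then (9) gives $F_\lambda(m_t)<F_\lambda(a)$. Also $\Delta^t(a)\ge0$ gives $d^2(a,m_t)\le t\ell^2\to0$. So $a$ is not a local minimizer.

Conversely, assume $q_*\ge\theta$ and fix $a,b$. For a nonempty bounded set $B$, define

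$$
e_B(f):=\sup_{y,z\in B}\max\{-f(y),\ \theta f(z)-f(y)\}.
$$

This functional is subadditive and positively homogeneous in $f$, and it increases with $B$. A function $f$ is $\theta$-pinched exactly when $e_B(f)\le0$ for all $B$.

*Step 1: for all $B$ and $\varepsilon>0$, some point $m$ has $e_B(\Delta_m)<\varepsilon$.* Fix $q\in(0,\theta)$, put $L=(1+q)/(1-q)$, and let

$$
\Lambda:=\Big\{\lambda\in\ell_1(B):\ \textstyle\sum_y\lambda_y=1,\ \|\lambda\|_1\le L\Big\}.
$$

This set is closed and convex. Its elements are data sets with $q(\lambda)\le q$, so they are well posed. The function

$$
\phi(\lambda):=\sup_{m\in\Omega}\langle\lambda,\Delta_m\rangle=\tfrac12F_\lambda(a)+\tfrac12F_\lambda(b)-\inf F_\lambda
$$

is finite and nonnegative. It is lower semicontinuous, being a supremum of continuous linear functions.

Given $\eta>0$, let $\lambda\in\Lambda$ be the point provided by Ekeland's principle, and let $m$ minimize $F_\lambda$. Fix $\lambda'\in\Lambda$. For $s\in(0,1)$, let $\omega_s$ be the minimizer for $(1-s)\lambda+s\lambda'$. Then

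$$
\phi(\lambda)-2L\eta s\le\phi\big((1-s)\lambda+s\lambda'\big)=(1-s)\langle\lambda,\Delta_{\omega_s}\rangle+s\langle\lambda',\Delta_{\omega_s}\rangle.\tag{11}
$$

We use (11) twice. First, since $\langle\lambda',\Delta_{\omega_s}\rangle\le\phi(\lambda')$, it shows that $\langle\lambda,\Delta_{\omega_s}\rangle\to\phi(\lambda)$ as $s\to0$. This means $F_\lambda(\omega_s)\to\inf F_\lambda$, so $\omega_s\to m$ by well-posedness. Second, since $\langle\lambda,\Delta_{\omega_s}\rangle\le\phi(\lambda)$, it shows that $\langle\lambda',\Delta_{\omega_s}\rangle\ge\phi(\lambda)-2L\eta$. Letting $s\to0$ gives

$$
\langle\lambda',\Delta_m\rangle\ge-2L\eta\qquad\text{for every }\lambda'\in\Lambda.
$$

For $y,z\in B$, the choices $\lambda'=\delta_y$ and $\lambda'=(\delta_y-q\delta_z)/(1-q)$ give

$$
-\Delta_m(y)\le2L\eta,\qquad q\Delta_m(z)-\Delta_m(y)\le2L\eta.
$$

On $B$ we have $\Delta_m\le H:=\sup_B\frac12(d_a^2+d_b^2)$, a bound independent of $m$. Hence $e_B(\Delta_m)\le2L\eta+(\theta-q)H$. It remains to choose $q$ close to $\theta$, and then $\eta$ small.

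*Step 2: passage to the limit.* Let $B_n=\bar B(a,n)$ and $C_n=\{m:e_{B_n}(\Delta_m)<1/n\}$. The sets $C_n$ are nonempty and decreasing. For $m\in C_n$, the bound $\Delta_m(a)>-1$ gives $d^2(a,m)\le\frac12d^2(a,b)+1$. Thus $r_n:=\inf_{C_n}d_a^2$ increases to a finite limit $r$.

Let $m,m'\in C_n$, and choose a bounded set $B$ containing $B_n$ and $\bar B(m,d(m,m')+1)$. Apply Step 1 to the pair $m,m'$ with $\varepsilon<1$. This gives a point $m''$ whose defect $\Delta'$ relative to $m,m'$ satisfies $e_B(\Delta')<\varepsilon$. As above, $\Delta'(m)>-1$ implies $m''\in B$. Since

$$
\Delta_{m''}=\tfrac12\Delta_m+\tfrac12\Delta_{m'}+\Delta',
$$

we have $m''\in C_n$ when $\varepsilon$ is small enough.

By (10), $\Delta'$ is at least $\frac14d^2(m,m')$ at one of the points $m,m',m''\in B$. Therefore $\Delta'(a)\ge\frac\theta4d^2(m,m')-\varepsilon$. Using $d^2(a,m'')\ge r_n$ and letting $\varepsilon\to0$, we obtain

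$$
\tfrac\theta4d^2(m,m')\le\tfrac12d^2(a,m)+\tfrac12d^2(a,m')-r_n .
$$

Choose $u_n\in C_n$ with $d^2(a,u_n)\le r_n+1/n$. For $n'\ge n$, the last display gives $\frac\theta4d^2(u_n,u_{n'})\le r-r_n+1/n$. The sequence $(u_n)$ is therefore Cauchy. Its defects converge pointwise, so its limit is a $\theta$-pinched midpoint.

*The proper case.* Suppose that $\Omega$ is proper and that finite data sets with $q(\lambda)<\theta$ have unique minimizers. These data sets are then well posed, so Step 1 applies to every finite $B$. The sets $\{m:e_B(\Delta_m)\le\varepsilon\}$, for finite $B\ni a$ and $\varepsilon\in(0,1)$, are compact and have the finite intersection property. Any common point is a $\theta$-pinched midpoint. ∎

### B.2 Rigidity

**Proof of Theorem 3.3.** In a closed convex subset of a Hilbert space, midpoints have constant nonnegative defect, so $q_*=1$.

Conversely, let $q_*=1$. By Theorem 3.2 and (8), every pair $a,b$ has a point $m$ with

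$$
\tfrac12d_a^2+\tfrac12d_b^2=d_m^2+\tfrac14d^2(a,b).\tag{12}
$$

Let $\nu$ be the uniform measure on $2^j$ points, with repetitions allowed. By induction on $j$, there are a point $m_\nu$ and a constant $v_\nu$ such that $F_\nu=d^2_{m_\nu}+v_\nu$. For two such measures,

$$
\iint d^2\,d\nu\,d\nu'=F_{\nu'}(m_\nu)+v_\nu=d^2(m_\nu,m_{\nu'})+v_\nu+v_{\nu'}.
$$

It follows that

$$
\iint d^2\,d(\nu-\nu')\,d(\nu-\nu')=-2d^2(m_\nu,m_{\nu'})\le0.
$$

On any finite set, the multiples of such differences $\nu-\nu'$ are dense among the vectors with sum zero. By Schoenberg's theorem, $\Omega$ is isometric to a subset of a Hilbert space.

Evaluating (12) at $a$ and $b$ gives $d(a,m)=d(m,b)=\frac12d(a,b)$, so $m$ is the linear midpoint. A complete subset that contains its midpoints is closed and convex. The last assertion of the theorem follows from the proper case of Theorem 3.2. ∎

**Lemma B.2.** *If $q_*(\Omega)>0$, then any two points are joined by at most one geodesic. If, in addition, $\Omega$ is a closed subset of a complete Riemannian manifold and contains all geodesics between its points, then geodesics extend in the interior of $\Omega$.*

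*Proof.* By (6), the point at time $t$ of any geodesic from $u$ to $v$ minimizes $(1-t)d_u^2+t\,d_v^2$. This minimizer is unique, which proves the first claim.

For the second, let $z\in\Omega$ and let $w$ be an interior point. If $w$ were in the cut locus of $z$, Bishop's theorem would give a point of $\Omega$ joined to $z$ by two geodesics. So $w$ is not in the cut locus, and the geodesic from $z$ to $w$ remains a shortest path slightly beyond $w$. ∎

**Proof of Theorem 3.4.** We prove (b) and (c) first.

*(b)* Let $\Delta$ be the defect of a $\theta$-pinched midpoint. By (4),

$$
\Delta(sy)=\Delta(o)+s\big(\Delta(y)-\Delta(o)\big)\qquad\text{for all }s\ge1.
$$

Since $\Delta$ is bounded by (8), we get $\Delta(y)=\Delta(o)$ for every $y$. Thus $\Delta$ is $1$-pinched, and Theorems 3.2 and 3.3 apply.

*(c)* For a unit-speed geodesic ray $\gamma$, let $\beta_\gamma(x)=\lim_{s\to\infty}(d(x,\gamma(s))-s)$ be its Busemann function, which is $1$-Lipschitz. We have $d^2(x,\gamma(s))=s^2+2s\beta_\gamma(x)+o(s)$. If $m$ is a pinched midpoint of $a,b$, its defect is bounded, and so

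$$
0=\lim_{s\to\infty}\frac{\Delta_m(\gamma(s))}{2s}=\tfrac12\beta_\gamma(a)+\tfrac12\beta_\gamma(b)-\beta_\gamma(m).
$$

For $x\ne x'$, the geodesic from $x$ to $x'$ extends to a ray $\gamma$, and then $\beta_\gamma(x)-\beta_\gamma(x')=d(x,x')$. Fix $o\in\Omega$. The map $x\mapsto(\beta_\gamma(x)-\beta_\gamma(o))_\gamma$ is therefore an isometric embedding into a space $\ell_\infty$, and it sends pinched midpoints to linear midpoints. Its image is closed and convex and contains $0$.

By Lemma B.2, the geodesics of the image are exactly its linear segments. They extend indefinitely, so the image contains the line through any two of its points. It is thus a Banach space $E$.

For $x,v\in E$, put $f_v(x)=\frac12\|x+v\|^2+\frac12\|x-v\|^2-\|x\|^2$. By (8),

$$
\theta\|v\|^2\le f_v(x)\le\theta^{-1}\|v\|^2.
$$

Let $Q(v)$ be the average of $f_v$ under a translation-invariant mean on the abelian group $E$. The identity

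$$
f_{u+v}(x)+f_{u-v}(x)=f_v(x+u)+f_v(x-u)+2f_u(x)
$$

shows that $Q$ satisfies the parallelogram law. Also $\theta\|v\|^2\le Q(v)\le\theta^{-1}\|v\|^2$. By the Jordan–von Neumann argument, $\sqrt Q$ is a Hilbert norm, and it gives Banach–Mazur distance at most $1/\theta$.

*(a)* We first show that $M$ is complete. Suppose not, and fix $p\in M$. By the Hopf–Rinow theorem, there is a largest $T<\infty$ such that $\exp_p$ is defined on the open ball of radius $T$. Closed metric balls about $p$ of radius less than $T$ are compact. Since the domain of $\exp_p$ is open, some unit-speed solution $\gamma$ of the geodesic equation starting at $p$ has maximal forward interval $[0,T)$.

This curve is a shortest path on each subinterval. Otherwise $d(p,\gamma(s))\le s-\varepsilon$ for some $\varepsilon>0$ and all $s$ near $T$. Then $\gamma$ would stay in a compact set and could be continued.

Take $t\in(0,\theta)$ and $w=\gamma((1-t)T)$. As $s\to T$, the value $G_{t,w,p}(\gamma(s))$ tends to $-tT^2$, which is the lower bound in (7). By hypothesis, the infimum is attained at some $u\in M$. The equality case of (7) gives $d(u,p)=T$ and $d(u,w)=tT$.

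We claim that $d(\gamma(s),u)=T-s$ for all $s\in[(1-t)T,T)$. This equality holds at the left endpoint and is a closed condition in $s$. Suppose that it holds at $s$. For each small $\delta>0$, the sphere of radius $\delta$ about $\gamma(s)$ contains a point $p'$ with $d(p',u)=T-s-\delta$. Then $d(p,p')\ge s+\delta$, so the path from $p$ through $\gamma(s)$ to $p'$ is shortest. It has no corner, and hence $p'=\gamma(s+\delta)$. This proves the claim.

It follows that $\gamma(s)\to u$ as $s\to T$, so $\gamma$ can be continued. This contradiction shows that $M$ is complete.

Now $M$ is proper, and Theorem 3.2 gives $q_*(M)\ge\theta$. By Lemma B.2 and part (c), $M$ is isometric to a normed space. A normed space is isometric to its own tangent cone, and the tangent cones of a Riemannian manifold are Euclidean. ∎

Corollary 5.1 follows from (a), because a distance-preserving bijection between Riemannian manifolds is a smooth isometry (Myers–Steenrod).

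### B.3 The Hilbert embedding

In this subsection, $\Omega$ is geodesic and has $\theta$-pinched midpoints. For $\theta\in(0,1]$, the constant $K=2/\theta-1$ satisfies

$$
1/\theta\le K,\qquad(3-\theta)/2\le K,\qquad2/\theta-\theta\le K^2.
$$

**Proof of Lemma 4.2.** Put

$$
P(x,x';y,z):=d^2(x,z)+d^2(x',y)-d^2(x,y)-d^2(x',z)=g_{y,z}(x')-g_{y,z}(x).
$$

Let $m$ be a pinched midpoint of $x,x'$, with defect $\Delta$. Let $m'$ be a pinched midpoint of $y,z$, with defect $\Delta'$. Let $u$ be the geodesic midpoint of $m,m'$. The triangle inequality through $u$ gives

$$
d^2(x,z)+d^2(x',y)\le2\big(d_x^2+d_{x'}^2+d_y^2+d_z^2\big)(u)=2d^2(m,m')+4\Delta(u)+4\Delta'(u).
$$

The definition of the defects gives

$$
d^2(x,y)+d^2(x',y)+d^2(x,z)+d^2(x',z)=4d^2(m,m')+4\Delta'(m)+2\Delta(y)+2\Delta(z).
$$

Subtract the second display from twice the first. By pinching and (8),

$$
P(x,x';y,z)\le\Big(\frac8\theta-4\Big)(\inf\Delta+\inf\Delta')\le K\big(d^2(x,x')+d^2(y,z)\big).
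$$

We may assume $x\ne x'$ and $y\ne z$. Divide the geodesic from $x$ to $x'$ into $i$ equal parts, and the geodesic from $y$ to $z$ into $j$ equal parts. Since $P$ telescopes in both pairs of arguments, summing the $ij$ resulting inequalities gives

$$
P(x,x';y,z)\le K\Big(\frac ji\,d^2(x,x')+\frac ij\,d^2(y,z)\Big).
$$

Letting $i/j\to d(x,x')/d(y,z)$ yields $P\le2K\,d(x,x')\,d(y,z)$. Exchanging $x$ and $x'$ completes the Lipschitz bound.

For (5), add the inequalities (3) for the two data sets:

$$
2(\theta\mu_+-\mu_-)\,d^2(\omega_*,\omega_*')\le\sum_k\lambda_kP(\omega_*,\omega_*';y_k,y_k')\le2K\,d(\omega_*,\omega_*')\sum_k|\lambda_k|\,d(y_k,y_k').\qquad∎
$$

The points $m_t$ need not lie on the geodesic from $a$ to $b$. The next lemma uses the extension hypothesis to control their distance from $a$.

**Lemma B.3.** *In the setting of Lemma B.1, suppose that geodesics extend in $B(a,r)$. Then*

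$$
d(a,m_t)\le t\ell\Big(1+\big(1-\theta(1-t)\big)\frac{\ell}{2r}\Big).
$$

*Proof.* We may assume $h:=d(a,m_t)>0$. Extend the geodesic from $m_t$ to $a$ by length $r$, ending at a point $p$. Since $d(b,p)\le r+\ell$, inequality (8) gives

$$
(r+h)^2=(1-t)r^2+t\,d^2(b,p)-\Delta^t(p)\le r^2+2tr\ell+t\ell^2-\theta t(1-t)\ell^2.
$$

The left side is at least $r^2+2rh$, and the claim follows. ∎

**Proof of Lemma 4.3.** Choose $r>0$ such that geodesics extend in $B(x,2r)$. Put $E=F_\nu-F_\nu(x)$ and $\psi(h)=\sup_{\bar B(x,h)}E$. Since $F_\nu$ is locally Lipschitz, $\psi(h)=O(h)$.

Let $d(x,x')=h\in(0,r)$. Extend the geodesic from $x'$ to $x$ by length $h$, ending at $x''$, and let $m$ be a pinched midpoint of $x',x''$. Lemma B.3, applied at each end, shows that $d(m,x')$ and $d(m,x'')$ are at most $h(1+h/r)$. The point $x$ minimizes $\frac12d_{x'}^2+\frac12d_{x''}^2$, with value $h^2$. Hence (3) gives

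$$
\theta\,d^2(m,x)\le h^2\big((1+h/r)^2-1\big)\le3h^3/r.
$$

Fix $\varepsilon\in(0,\frac12)$. For all sufficiently small $h$, we have $d(m,x)\le\varepsilon h$. Then (8) gives

$$
E(x')+E(x'')=2E(m)+2\langle\nu,\Delta_m\rangle\le2\psi(\varepsilon h)+2h^2/\theta .
$$

By (3), $E(x'')\ge\theta h^2$, so $E(x')\le2\psi(\varepsilon h)+K^2h^2$. The right side is nondecreasing in $h$, and therefore

$$
\psi(h)\le2\psi(\varepsilon h)+K^2h^2\qquad\text{for all small }h.
$$

We iterate this inequality. The remainder $2^j\psi(\varepsilon^jh)=O((2\varepsilon)^jh)$ tends to zero, so $\psi(h)\le K^2h^2/(1-2\varepsilon^2)$ for all small $h$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

**Proof of Lemma 4.4.** Put $q=\theta/2$ and $t=(1-q)^J$. By assumption, $t\le\theta r/(3R)\le\theta/3$.

*Step 1: two crossing geodesics.* Let $\gamma:[0,1]\to\Omega$ be the geodesic from $x$ to $y$, and let $w=\gamma(t)$. Then $d(x,w)\le tR$ and $d(w,z)\le(1+t)R$, so

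$$
d(x,w)+\frac t{1-t}\,d(w,z)\le\frac{2tR}{1-t}\le3tR\le r.
$$

We can therefore extend the geodesic from $z$ to $w$ by length $\frac t{1-t}d(w,z)$. Call the endpoint $x'$, with $x'=w$ if $z=w$. The geodesic $\gamma':[0,1]\to\Omega$ from $x'$ to $z$ satisfies $\gamma'(t)=w$, and $\ell:=d(x,x')\le r$.

*Step 2: a lower bound on $\ell$.* For $0\le k\le J$, let $s_k=(1-q)^{J-k}$ and $\ell_k=d(\gamma(s_k),\gamma'(s_k))$. Thus $\ell_0=0$ and $\ell_J=d(y,z)$.

The point $\gamma(s_k)$ lies at fraction $q$ from $\gamma(s_{k+1})$ to $x$. By (7), $\gamma(s_{k+1})$ minimizes $G_{q,\gamma(s_k),x}$. Likewise, $\gamma'(s_{k+1})$ minimizes $G_{q,\gamma'(s_k),x'}$. For these weights, $\theta\mu_+-\mu_-=(\theta-q)/(1-q)=1/K$, so (5) gives

$$
\ell_{k+1}\le K^2\,\frac{\ell_k+q\ell}{1-q}.
$$

By induction, $\ell_k\le K^{2k}\big((1-q)^{-k}-1\big)\ell$. At $k=J$, this reads

$$
d(y,z)\le K^{2J}\,\frac{1-t}t\,\ell.\tag{13}
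$$

In particular, $\ell>0$.

*Step 3: descent from $x$.* Let $G=G_{t,w,y}$ and $G'=G_{t,w,z}$. By (7), $G$ is minimized at $x$ and $G'$ is minimized at $x'$. Their difference is $G'-G=\frac t{1-t}g_{y,z}$. Their weights have $\theta\mu_+-\mu_-=(\theta-t)/(1-t)\ge1/K$, because $t\le\theta/2$.

For $s=2^{-j}$, let $x_j$ be the point $m_s$ of Lemma B.1 for the pair $(x,x')$. By (9) and (3),

$$
G'(x)-G'(x_j)\ge s\big(G'(x)-G'(x')\big)+\frac{s(1-s)\ell^2}K\ge\frac{s(2-s)\ell^2}K.
$$

In particular, $x_j\ne x$. Since $G(x_j)\ge G(x)$, we obtain

$$
g_{y,z}(x)-g_{y,z}(x_j)\ge\frac{1-t}t\cdot\frac{s(2-s)\ell^2}K.
$$

On the other hand, Lemma B.3 and $\ell\le r$ give

$$
d(x,x_j)\le s\ell\Big(\frac{3-\theta}2+\frac s2\Big)\le s\ell\,(K+s).
$$

Hence $x_j\to x$, and the lower limit in the statement is at least $2K^{-2}\frac{1-t}t\ell$. Inequality (13) completes the proof. ∎

**Proof of Theorem 4.1.** Let $Y\subset\bar B(o,R)$ be a finite set containing $o$. On the simplex of probability vectors on $Y$, the function $V(\nu)=\min_\Omega F_\nu$ is a minimum of linear functions, so it is concave.

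*Step 1: the quadratic form.* By Alexandrov's theorem, there are points $\nu$ in the relative interior of the simplex, arbitrarily close to $\delta_o$, at which $V$ has a second-order expansion. If $x$ is the minimizer of $F_\nu$, then (3) gives

$$
\theta\,d^2(x,o)\le F_\nu(o)\le(1-\nu_o)R^2.
$$

We may therefore fix such a $\nu$ with $d(x,o)\le\rho/7$.

Geodesics then extend in $B(x,6\rho/7)$, and $Y\subset\bar B(x,8R/7)$. Moreover,

$$
(1-\theta/2)^J\le e^{-\theta J/2}\le\frac{\theta\rho}{4R}=\frac{\theta\,(6\rho/7)}{3\,(8R/7)}.
$$

So Lemma 4.3 applies to $\nu$, and Lemma 4.4 applies at $x$ to all distinct $y,z\in Y$.

For a vector $\sigma\in\mathbb R^Y$ with sum zero, write $F_\sigma=\sum_y\sigma_yd_y^2$. For all small $\sigma$, we have $V(\nu+\sigma)\le V(\nu)+F_\sigma(x)$. This identifies the linear term of the expansion:

$$
V(\nu+\sigma)=V(\nu)+F_\sigma(x)-Q(\sigma)+o(|\sigma|^2),
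$$

where $Q$ is a positive semidefinite quadratic form.

*Step 2: comparison with the metric.* Fix distinct $y,z\in Y$, and write $\ell=d(y,z)$ and $g=g_{y,z}$. Taking $\sigma=\tau(\delta_y-\delta_z)$ with $\tau\downarrow0$ gives

$$
\tau^2Q(\delta_y-\delta_z)+o(\tau^2)=\sup_{\omega\in\Omega}\Big\{\tau\big(g(x)-g(\omega)\big)-\big(F_\nu(\omega)-F_\nu(x)\big)\Big\}.\tag{14}
$$

By Lemma 4.2 and (3), the right side is at most

$$
\sup_{h\ge0}\big(2K\tau\ell h-\theta h^2\big)=K^2\tau^2\ell^2/\theta\le K^3\tau^2\ell^2.
$$

For a lower bound, put $\kappa=K^{-2J-2}$. Take $\omega=x_j$ from Lemma 4.4, let $h_j=d(x,x_j)$, and choose $\tau_j=K^2h_j/(\kappa\ell)$, which tends to zero. By Lemmas 4.3 and 4.4, the right side of (14) at $\tau=\tau_j$ is at least

$$
2\kappa\ell\,\tau_jh_j-K^2h_j^2-o(h_j^2)=\tau_j^2\big(\kappa^2\ell^2K^{-2}-o(1)\big).
$$

Together, the two bounds give

$$
K^{-4J-6}\,d^2(y,z)\le Q(\delta_y-\delta_z)\le K^3\,d^2(y,z).\tag{15}
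$$

Thus $y\mapsto Q^{1/2}(\delta_y-\delta_o)$ embeds $Y$ into a Euclidean space with distortion at most $K^{(4J+9)/2}\le K^{2J+5}$.

*Step 3: the whole ball.* Each finite $Y$ gives a kernel $(y,z)\mapsto Q(\delta_y-\delta_z)$ that satisfies (15) and Schoenberg's inequalities. Take the pointwise limit of these kernels along an ultrafilter refining the inclusion order on the finite sets $Y$. Both families of inequalities pass to the limit. By Schoenberg's theorem, the limit is the squared distance of a Hilbert embedding of $\bar B(o,R)$ with the same distortion bound.

Finally, if $R=\rho$ and $\theta$ is close to $1$, then $J=3$ and the bound is $K^{11}=1+O(1-\theta)$. ∎

### B.4 Small balls

**Proof of Proposition 4.5.** We use normal coordinates at $o$, in which $\bar B(o,\rho)$ is a Euclidean ball. Near the origin, the squared distance is smooth and has the standard Taylor expansion

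$$
d^2(x,y)=|x-y|^2-\tfrac13\langle\mathcal R(y,x)x,y\rangle+O\big((|x|+|y|)^5\big).
$$

Hence, uniformly over unit vectors $v$ and $|x|,|y|\le\rho$, half its second derivative in $x$ in the direction $v$ equals $1-\frac13\langle\mathcal R_vy,y\rangle+O(\rho^3)$. The coordinate midpoint of two points $m\pm hv$ of the ball therefore has defect

$$
h^2\big(1-\tfrac13\langle\mathcal R_vy,y\rangle+O(\rho^3)\big).\tag{16}
$$

On the ball, $\langle\mathcal R_vy,y\rangle$ ranges between $\rho^2\lambda_{\min}(\mathcal R_v)$ and $\rho^2\lambda_{\max}(\mathcal R_v)$. Theorem 3.2 gives $q_*\ge1-\frac13w(o)\rho^2-O(\rho^3)$.

For the reverse inequality, fix a small $\rho$ and put $\theta=q_*>0$. Let $m_h$ be a $\theta$-pinched midpoint of $\pm hv$, with defect $\Delta$. Let $\Delta_0$ be the defect of the origin for the same pair. By (8) and (16), the difference

$$
\Delta_0(y)-\Delta(y)=d^2(m_h,y)-|y|^2
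$$

is $O(h^2)$, uniformly in $y$. If $m_h\ne0$, then at $y=-\rho\,m_h/|m_h|$ this difference is at least $2\rho|m_h|$. Hence $|m_h|=O_\rho(h^2)$.

It follows that $\Delta_0(y)-\Delta(y)=-2\langle m_h,y\rangle+O_\rho(h^4)$. The main term is odd in $y$, so

$$
\tfrac12\big(\Delta(y)+\Delta(-y)\big)=h^2\big(1-\tfrac13\langle\mathcal R_vy,y\rangle+O(\rho^3)\big)+O_\rho(h^4).
$$

The left side is $\theta$-pinched. Choose $v$ attaining $w(o)$, and evaluate at eigenvectors of length $\rho$ for the two extreme eigenvalues of $\mathcal R_v$. Dividing by $h^2$ and letting $h\to0$ gives $\theta\le1-\frac13w(o)\rho^2+O(\rho^3)$. ∎
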